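# On the Minimax Rate of Generalized Cepstral Estimation for Gaussian Processes with Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately a generalized cepstral coefficient of a stationary Gaussian process or $d$-dimensional field with $p$ channels can be estimated from $N$ samples. We assume that the spectral density has eigenvalues bounded away from zero and infinity, that it has Hölder smoothness $\beta\ge d$ in operator norm, and that $p\le N^{\gamma_*}$ for some $\gamma_*<1$. With $\sigma=\beta/d$, the minimax root-mean-square error for the channel-averaged coefficient is of order
$$\max_{q=1,2,\dots}\ \big(p^{\,q-2}/N^{q}\big)^{\frac{q\sigma}{(2\sigma+1)q-1}}.$$
As a function of $\log p/\log N$, the exponent of this rate has infinitely many breakpoints. In this setting, the rate known for independent observations holds if and only if $p=O(N^{(4\sigma-1)/(4\sigma+1)})$. The total entropy rate has a uniformly mean-square consistent estimator if and only if $p=o(N^{4\sigma/(4\sigma+1)})$.

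## I. Introduction

A zero-mean stationary Gaussian time series with $p$ channels is described by its $p\times p$ spectral density $\Phi$, and many identification methods work with a few moments of $\Phi$. The covariances are linear moments. The cepstral coefficients
$$m_k=\frac1p\int_0^{2\pi}e^{ik\theta}\log\det\Phi(\theta)\,\frac{d\theta}{2\pi}$$
are nonlinear ones, and $m_0$ determines the entropy rate. Replacing $\log\det\Phi=\operatorname{tr}\log\Phi$ by $\operatorname{tr}(\Phi^\alpha-I)/\alpha$ gives the generalized cepstral coefficients, whose scalar version appears in [2]. Such moments are the input of covariance and cepstral extension methods [3], [4], [5], so one needs to know how well they can be estimated.

For $p=1$, Zhu and Zorzi [1] showed that the periodogram estimator becomes consistent after division by $\Gamma(1+\alpha)$, provided that the spectral components are Gaussian and weakly correlated. Efficient estimation of smooth functionals of a scalar spectrum goes back to [6]. With several channels the periodogram has rank one, and no correcting constant exists (Remark 1). One can average neighboring ordinates, but a good estimate of $\Phi(\theta)$ needs many more than $p$ of them, and $\Phi$ varies across so wide a band. Smoothed periodograms with many mutually independent channels are analyzed in [7].

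Two related problems are well understood. For independent vectors and $p\le N^{\gamma_*}$, the optimal error for the normalized log-determinant and other sufficiently smooth normalized traces is $(pN)^{-1/2}$ [8], [9]. For integral functionals of a scalar function, the optimal error is the larger of $N^{-1/2}$ and $N^{-4\sigma/(4\sigma+1)}$, where $\sigma$ is the smoothness divided by the dimension [10], [11], [12]. These two rates come from the linear and quadratic terms of the functional. Terms of higher order do not change the answer.

We show that with many channels and a smooth frequency-dependent spectrum, *every* order matters. For each $q\ge1$ there is a range of growth rates of $p$ in which the term of order $q$ determines the minimax error. Under the assumptions in the abstract, we find all these ranges and prove upper and lower bounds that match up to constants. The results concern a single record of a stationary field, real or complex, and do not assume independent spectral components. To our knowledge, neither the rate nor its infinite sequence of transitions was known.

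Several ingredients are borrowed. Expanding around a pilot estimate and discarding some products of fine-scale components follows [12], [13]. Cyclic products of independent samples were used to estimate $\operatorname{tr}\Sigma^q$ in [14]. Our lower bound uses moment matching [15] and randomly rotated low-rank alternatives [16]. The work here is to find the balance between the number of channels and the frequency resolution at each order, and to show that it cannot be improved.

The remaining sections are arranged as follows. Section II collects standard tools, and Section III states the problem. Section IV gives the minimax rate. Sections V and VI prove the upper and lower bounds. Section VII treats the entropy rate, and Section VIII concludes.

## II. Review of Some Standard Tools

Let $\mu$ be the normalized Lebesgue measure on the torus $\mathbb T^d$. We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. For a matrix function $\Psi$, put $\|\Psi\|_\infty=\sup_\theta\|\Psi(\theta)\|$. For $b>0$, let $\|\Psi\|_{C^b}$ be the largest of the following quantities, measured in operator norm: the suprema of the partial derivatives of order less than $b$, and the Hölder constants of exponent $b+1-\lceil b\rceil$ of the derivatives of order $\lceil b\rceil-1$.

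*Smoothing.* Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Let $S_j$ multiply the Fourier coefficient of index $u$ by $\chi(2^{-j}u)$. Set $D_0=S_0$ and $D_j=S_j-S_{j-1}$ for $j\geq1$. The Jackson and Bernstein inequalities [17] give
$$\|S_j\Psi\|_\infty\le C\|\Psi\|_\infty,\qquad \|\Psi-S_j\Psi\|_\infty+\|D_j\Psi\|_\infty\le C_b2^{-jb}\|\Psi\|_{C^b},\tag{1}$$
$$\|\Psi\|_{C^{1/2}}\le C2^{j/2}\|\Psi\|_\infty\quad\text{if $\Psi$ has degree at most $2^j$ in each variable.}\tag{2}$$
The constants do not depend on the matrix size, as one sees by applying the scalar inequalities to $v^*\Psi v'$ for unit vectors $v,v'$.

*Likelihood ratios.* Let $\Lambda_A$ be the density of the centered circular Gaussian law with covariance $I+A$, relative to the one with covariance $I$. If $\|A\|,\|B\|<1$, Gaussian integration gives
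$$\mathbb E_0[\Lambda_A\Lambda_B]=\det(I-AB)^{-1}.\tag{3}$$
For real vectors the exponent is $-1/2$. Hence, if $T,T^\circ$ are $n\times n$ covariances with $T^\circ\succeq\lambda I$ and $\|T-T^\circ\|\le\delta\le\lambda/2$, their likelihood ratio satisfies
$$\mathbb E^\circ\Lambda^2\le\exp(2n\delta^2/\lambda^2).\tag{4}$$
The total variation distance between the two laws is at most $\frac12(\mathbb E^\circ\Lambda^2-1)^{1/2}$.

*Quadratic forms and polynomials.* For a centered real or circular Gaussian vector $y$ with covariance $T$ and any complex matrix $F$,
$$\operatorname{var}(y^*Fy)\le2\|T\|^2\|F\|_{\rm F}^2.\tag{5}$$
By the Hanson–Wright inequality [18], with probability at least $1-Ce^{-x}$,
$$|y^*Fy-\mathbb E\,y^*Fy|\le C\|T\|\big(\sqrt x\,\|F\|_{\rm F}+x\|F\|\big).\tag{6}$$
Finally, a polynomial $X$ of degree $n$ in jointly Gaussian variables satisfies the hypercontractive bound $\|X\|_{L^4}\le C_n\|X\|_{L^2}$ [19].

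## III. Problem Statement

Let $y_t$, $t\in\mathbb Z^d$, be a zero-mean stationary Gaussian field, either real with values in $\mathbb R^p$ or circular with values in $\mathbb C^p$. Its covariances are
$$C_u=\mathbb E\,y_{t+u}y_t^*=\int e^{i\langle u,\theta\rangle}\Phi(\theta)\,d\mu(\theta).$$
In the real case $\Phi(-\theta)=\overline{\Phi(\theta)}$. We observe the field on $\{0,\dots,L-1\}^d$ and put $N=L^d$. The $Np\times Np$ covariance matrix $T(\Phi)$ of the data is linear and order preserving in $\Phi$, and $T(I)=I$. In particular, $\|T(\Phi)-T(\Phi')\|\le\|\Phi-\Phi'\|_\infty$.

**Definition 1.** Fix $\alpha<1$ and a lag $k\in\mathbb Z^d$. Let $s_\alpha(x)=(x^\alpha-1)/\alpha$ for $\alpha\neq0$, and $s_0=\log$. The generalized cepstral coefficient of $\Phi$ is
$$m(\Phi)=\frac1p\int e^{i\langle k,\theta\rangle}\operatorname{tr}s_\alpha(\Phi(\theta))\,d\mu(\theta).$$

**Assumption 1.** For fixed $a>1$ and $\beta\ge d$, the spectral density belongs to the class
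$$\mathcal S_p=\{\Phi:\ a^{-1}I\preceq\Phi\preceq aI,\ \ \|\Phi\|_{C^\beta}\le a\}.$$
We write $\sigma=\beta/d\ge1$.

For time series, the case $\beta=1$ asks for a Lipschitz spectrum. No sparsity or other structure is imposed across channels.

*Remark 1.* The rescaling of [1] does not extend to $p\ge2$. Take $0<\alpha<1$ and circular white noise with covariance $\Sigma$. The periodogram ordinates are independent copies of $YY^*$, where $Y$ is circular Gaussian with covariance $\Sigma$, and $\operatorname{tr}(YY^*)^\alpha=|Y|^{2\alpha}$. The ratio $\mathbb E|Y|^{2\alpha}/\operatorname{tr}\Sigma^\alpha$ tends to $\Gamma(1+\alpha)$ as $\Sigma$ approaches a matrix of rank one. At $\Sigma=I$ it has the smaller value $\Gamma(1+\alpha)\prod_{i=1}^{p-1}\frac{i+\alpha}{i+1}$.

We therefore allow arbitrary estimators.

**Problem 1.** Find the order of magnitude, jointly in $N$ and $p$, of
$$\mathcal R(N,p)=\inf_{\hat m}\ \sup_{\Phi\in\mathcal S_p}\big(\mathbb E_\Phi|\hat m-m(\Phi)|^2\big)^{1/2}.$$

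## IV. The Minimax Rate

For integers $q\ge1$ define
$$r_q=\Big(\frac{p^{\,q-2}}{N^q}\Big)^{\frac{q\sigma}{(2\sigma+1)q-1}},\qquad \gamma_q=1-\frac{2}{2\sigma q(q+1)+q^2-q+1},$$
and put $\gamma_0=0$. The sequence $\gamma_q$ increases strictly to one. The first two rates are $r_1=(pN)^{-1/2}$ and $r_2=N^{-4\sigma/(4\sigma+1)}$.

**Theorem 1.** *Let Assumption 1 hold and fix $\gamma_*\in(0,1)$. There are positive constants $c,C,N_0$, depending only on $d,\beta,a,\alpha,k,\gamma_*$, such that for $N\ge N_0$ and $1\le p\le N^{\gamma_*}$,*
$$c\,\max_{q\ge1}r_q\ \le\ \mathcal R(N,p)\ \le\ C\,\max_{q\ge1}r_q.$$
*The maximum equals $r_q$ when $N^{\gamma_{q-1}}\le p\le N^{\gamma_q}$.*

**Theorem 2.** *Under Assumption 1, if $p=\lfloor N^\gamma\rfloor$ for a fixed $\gamma>1$, then $\liminf_{N\to\infty}\mathcal R(N,p)>0$.*

The last assertion of Theorem 1 is a calculation. If $p=N^\gamma$, then $r_q=N^{-\rho_q}$, where
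$$\rho_q=\frac{q\sigma\,[\,q-(q-2)\gamma\,]}{(2\sigma+1)q-1}.$$
Subtracting gives
$$\rho_{q+1}-\rho_q=\frac{\sigma\,[2\sigma q(q+1)+q^2-q+1]\,(\gamma_q-\gamma)}{[(2\sigma+1)q-1]\,[(2\sigma+1)(q+1)-1]}.$$
Thus $r_{q+1}\ge r_q$ exactly when $\gamma\ge\gamma_q$. In particular, the maximizing $q$ is bounded in terms of $\gamma_*$.

**Example 1.** For a time series with a Lipschitz spectrum ($d=\beta=1$) and $p=N^\gamma$, the minimax error is of order $N^{-\rho}$, with the following exponents.

| Range of $\gamma$ | Order $q$ | Exponent $\rho$ |
|---|---|---|
| $[0,\ 3/5]$ | 1 | $(1+\gamma)/2$ |
| $[3/5,\ 13/15]$ | 2 | $4/5$ |
| $[13/15,\ 29/31]$ | 3 | $3(3-\gamma)/8$ |
| $[29/31,\ 51/53]$ | 4 | $8(2-\gamma)/11$ |
| $\vdots$ | $\vdots$ | $\vdots$ |

Adding channels first improves the rate, then leaves it unchanged, and then worsens it. As $\gamma\uparrow1$ the exponent tends to $2/3$, or to $2\sigma/(2\sigma+1)$ in general. By Theorem 2 it drops to zero for $\gamma>1$.

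Both halves of the proof rest on one identity. Define $M_q$ by $M_q^{(2\sigma+1)q-1}=N^q/p^{q-2}$. Then
$$r_q=M_q^{-q\sigma}=\frac1p\Big(\frac pN\Big)^{q/2}M_q^{(q-1)/2}.\tag{7}$$
The middle expression is the size of a product of $q$ details of $\Phi$ when the torus is resolved into $M_q$ cells. The last expression will be the noise level in estimating that product.

Below, $\lesssim$ and $\asymp$ hide constants with the dependence allowed in Theorem 1, and $N$ is sufficiently large.

## V. An Estimator Attaining the Rate

### A. Construction

Put
$$\tau=\frac{1-\gamma_*}{2d+2},\qquad K=\lceil1/\tau\rceil,\qquad L_0=\Big\lfloor\frac{L}{2K+2}\Big\rfloor.$$
Inside the observation cube choose cubes $B_0,\dots,B_K$ of side $L_0$, at mutual sup-distance at least $L_0$. For $|u|_\infty\le L_0/2$, let $\hat C_u^{(i)}$ be the average of $y_{t+u}y_t^*$ over the $n_u\asymp N$ sites $t$ with $t,t+u\in B_i$. The correlogram of block $i$ is
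$$\hat\Phi^{(i)}(\theta)=\sum_{|u|_\infty\le L_0/2}\hat C_u^{(i)}e^{-i\langle u,\theta\rangle}.$$
Let $J$ and $j_0$ be the largest integers with $2^J\le L_0/2$ and $2^{j_0}\le N^\tau$. Block $0$ supplies the Hermitian pilot estimate $\tilde\Phi=S_{j_0}\hat\Phi^{(0)}$. If some $\tilde\Phi(\theta)$ has an eigenvalue outside $[1/(2a),2a]$, set $\hat m=0$.

Otherwise, let $\mathcal C$ be the positively oriented circle with diameter $[1/(3a),3a]$, and put $G_z=(zI-\tilde\Phi)^{-1}$ for $z\in\mathcal C$. For $1\le i\le K$, define
$$\hat\Delta^{(i)}_0=D_0\hat\Phi^{(i)}-\tilde\Phi,\qquad \hat\Delta^{(i)}_j=D_j\hat\Phi^{(i)}\quad(1\le j\le J).$$
For a tuple $\mathbf j=(j_1,\dots,j_q)$ of nonnegative integers, write $|\mathbf j|=\sum_i j_i$ and
$$\eta(\mathbf j)=\frac1p\Big(\frac pN\Big)^{q/2}2^{\,d(|\mathbf j|-\max_i j_i)/2}.$$
Call $\mathbf j\in\{0,\dots,J\}^l$ *retained* if, for every $S\subset\{1,\dots,l\}$ with $|S|\ge2$, the subtuple $\mathbf j_S$ satisfies
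$$\eta(\mathbf j_S)\le2^{-\beta|\mathbf j_S|}.\tag{8}$$
For $0\le l\le K$, set
$$\hat T_l(z)=\sum_{\mathbf j\text{ retained}}\frac1p\int e^{i\langle k,\theta\rangle}\operatorname{tr}\big[G_z\hat\Delta^{(1)}_{j_1}G_z\cdots\hat\Delta^{(l)}_{j_l}G_z\big]\,d\mu.$$
For $l=0$ there is a single term, in which the product is $G_z$. The estimator $\hat m$ is the projection of
$$\check m=\frac1{2\pi i}\oint_{\mathcal C}s_\alpha(z)\sum_{l=0}^K\hat T_l(z)\,dz$$
onto the closed disc centered at zero with radius $\max_{[1/(2a),2a]}|s_\alpha|$.

### B. Reduction to independent blocks

Let $\Phi\in\mathcal S_p$ and $\Phi^\circ=S_{J-1}\Phi$. By (1),
$$\|\Phi-\Phi^\circ\|_\infty\lesssim L^{-\beta}\le N^{-1},\qquad \|D_j\Phi^\circ\|_\infty\lesssim2^{-j\beta},\qquad \Phi^\circ=\sum_{j=0}^JD_j\Phi^\circ.$$
So $\Phi^\circ$ is a spectral density with eigenvalues in $[1/(2a),2a]$. Weyl's inequality gives $|m(\Phi)-m(\Phi^\circ)|\lesssim N^{-1}\le r_1$.

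Let $\mathbb P^\circ$ be the law of the data under $\Phi^\circ$. By (4) with $n=Np$, the density of $\mathbb P_\Phi$ relative to $\mathbb P^\circ$ has second moment at most $\exp(Cp/N)\lesssim1$. The Cauchy–Schwarz inequality then yields
$$\big(\mathbb E_\Phi|\hat m-m(\Phi)|^2\big)^{1/2}\lesssim r_1+\big(\mathbb E^\circ|\hat m-m(\Phi^\circ)|^4\big)^{1/4}.\tag{9}$$
For the rest of this section we work under $\mathbb P^\circ$. Its covariances $C^\circ_u$ vanish for $|u|_\infty>L_0/4$. Hence the blocks are independent, and $\mathbb E^\circ\hat\Phi^{(i)}=\Phi^\circ$.

### C. Accuracy of the pilot

For unit vectors $v,v'$, the variable $v^*\hat C_u^{(0)}v'$ is a quadratic form whose matrix has Frobenius norm $\lesssim N^{-1/2}$ and operator norm $\lesssim N^{-1}$. The unit sphere of $\mathbb C^p$ has a $1/4$-net with at most $9^{2p}$ points, and $\|X\|\le2\max|v^*Xv'|$, where $v,v'$ range over the net.

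Apply (6) with $x$ a large multiple of $N^{\gamma_*}$ and take a union bound. We obtain an event $\mathcal A$, depending only on block $0$, with $\mathbb P^\circ(\mathcal A^c)\lesssim e^{-N^{\gamma_*}}$, on which
$$\max_{|u|_\infty\le2^{j_0}}\|\hat C_u^{(0)}-C_u^\circ\|\lesssim N^{-(1-\gamma_*)/2}=N^{-(d+1)\tau}.$$
Summing over $u$ gives $\|\tilde\Phi-S_{j_0}\Phi^\circ\|_\infty\lesssim N^{-\tau}$. Put $\Delta=\Phi^\circ-\tilde\Phi$. Since $\beta\ge1$, inequalities (1), (2) and the resolvent identity show that on $\mathcal A$ the pilot passes the eigenvalue test and
$$\|\Delta\|_\infty\lesssim N^{-\tau},\qquad\|\tilde\Phi\|_{C^{1/2}}\lesssim1,\qquad\sup_{z\in\mathcal C}\|G_z\|_{C^{1/2}}\lesssim1.\tag{10}$$

From now on we condition on block $0$ and assume that $\mathcal A$ occurs. Define
$$T_l(z)=\frac1p\int e^{i\langle k,\theta\rangle}\operatorname{tr}\big[G_z(\Delta G_z)^l\big]\,d\mu.$$
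Cauchy's formula and the Neumann series for $(zI-\Phi^\circ)^{-1}$ give
$$\Big|m(\Phi^\circ)-\frac1{2\pi i}\oint_{\mathcal C}s_\alpha(z)\sum_{l=0}^KT_l(z)\,dz\Big|\lesssim N^{-\tau(K+1)}\le r_1.\tag{11}$$
Write $\Delta=\sum_{j=0}^J\Delta_j$, where $\Delta_0=D_0\Phi^\circ-\tilde\Phi$ and $\Delta_j=D_j\Phi^\circ$ for $j\ge1$. Then
$$\|\Delta_j\|_\infty\lesssim2^{-j\beta},\qquad\|\Delta_j\|_{C^{1/2}}\lesssim2^{-j/2}.\tag{12}$$
Moreover, $\hat\Delta_j^{(i)}=\Delta_j+Z_j^{(i)}$, where $Z_j^{(i)}=D_j(\hat\Phi^{(i)}-\Phi^\circ)$ is centered.

### D. Variance of cyclic products

**Lemma 1.** *Let $A_1,\dots,A_q$ be bounded deterministic matrix functions. Let $i_1,\dots,i_q\in\{1,\dots,K\}$ be distinct, let $\mathbf j\in\{0,\dots,J\}^q$, and put*
$$X=\frac1p\int\operatorname{tr}\big[A_1Z^{(i_1)}_{j_1}\cdots A_qZ^{(i_q)}_{j_q}\big]\,d\mu.$$
*Then $\|X\|_{L^2}\lesssim\eta(\mathbf j)\prod_h\|A_h\|_\infty$. If $q=1$, we also have $\|X\|_{L^2}\lesssim r_12^{-j_1/2}\|A_1\|_{C^{1/2}}$.*

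*Proof.* For deterministic matrices $F_u$, the sum $\sum_u\operatorname{tr}(F_u\hat C_u^{(i)})$ is a quadratic form whose matrix has squared Frobenius norm $\sum_u\|F_u\|_{\rm F}^2/n_u$. By (5), its variance is $\lesssim N^{-1}\sum_u\|F_u\|_{\rm F}^2$. This has two consequences. First, by Parseval's identity, for deterministic $F$,
$$\mathbb E^\circ\Big|\int\operatorname{tr}(FZ_j^{(i)})\,d\mu\Big|^2\lesssim\frac1N\int\|D_jF\|_{\rm F}^2\,d\mu\le\frac1N\int\|F\|_{\rm F}^2\,d\mu.\tag{13}$$
Second, for fixed $\theta$ and a fixed vector $v$, each of the $p$ coordinates of $Z_j^{(i)}(\theta)v$ involves $O(2^{jd})$ lags and has variance $\lesssim2^{jd}|v|^2/N$. So for a fixed matrix $A$,
$$\mathbb E^\circ\|Z_j^{(i)}(\theta)A\|_{\rm F}^2\lesssim\frac{p\,2^{jd}}N\|A\|_{\rm F}^2.\tag{14}$$

By cyclicity of the trace, we may assume that $j_q$ is the largest index. Condition on all blocks except $i_q$ and apply (13) with $F=A_1Z^{(i_1)}_{j_1}\cdots A_q$. Next remove the $q-1$ noise factors of $F(\theta)$ from left to right, using independence and (14). Since $\|A_q\|_{\rm F}^2\le p\|A_q\|^2$, we get
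$$\mathbb E^\circ|X|^2\lesssim\frac1{p^2}\cdot\frac pN\cdot\prod_{h<q}\frac{p\,2^{j_hd}}N\cdot\prod_h\|A_h\|_\infty^2,$$
which is the first claim. For $q=1$, use the first inequality in (13), together with $\|D_jA_1\|_{\rm F}\lesssim\sqrt p\,2^{-j/2}\|A_1\|_{C^{1/2}}$ from (1). ∎

### E. Summation over the scales

The next lemma shows that only tuples of nearly equal scales matter. This is why no logarithmic factor appears.

**Lemma 2.** *Let $e(\mathbf j)=\min\{2^{-\beta|\mathbf j|},\eta(\mathbf j)\}$. For $2\le q\le K$,*
$$\sum_{\mathbf j\in\{0,1,\dots\}^q}e(\mathbf j)\lesssim r_q.$$

*Proof.* Put $x_i=j_i-d^{-1}\log_2M_q$. By (7), $e(\mathbf j)=r_q2^{-\psi(x)}$, where
$$\psi(x)=\max\Big\{\beta\sum_i x_i,\ \frac d2\Big(\max_i x_i-\sum_i x_i\Big)\Big\}.$$
Suppose that $\psi(x)\le0$. Then $\max_i x_i\le\sum_i x_i\le0$. So all coordinates are nonpositive, and after one maximal coordinate is removed, the other $q-1\ge1$ have a nonnegative sum. This forces $x=0$.

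Since $\psi$ is continuous and positively homogeneous, it follows that $\psi(x)\ge c\sum_i|x_i|$ for some $c>0$. The sum of $2^{-\psi}$ over a translate of $\mathbb Z^q$ is therefore bounded, uniformly in the translate. ∎

*Proof of the upper bound in Theorem 1.* We have $\hat T_0=T_0$. For $1\le l\le K$, expand $T_l$ using $\Delta=\sum_j\Delta_j$, and expand $\hat T_l$ using $\hat\Delta_j^{(i)}=\Delta_j+Z_j^{(i)}$. The difference consists of three kinds of terms, which we bound using (10) and (12).

- A discarded tuple contributes $\lesssim2^{-\beta|\mathbf j|}$. For a set $S$ violating (8), this equals $e(\mathbf j_S)2^{-\beta|\mathbf j_{S^c}|}$.
- Consider a retained tuple with noise factors exactly at the positions in $S$, where $|S|\ge2$. By Lemma 1, its contribution has $L^2$ norm $\lesssim\eta(\mathbf j_S)2^{-\beta|\mathbf j_{S^c}|}$. By (8), this also equals $e(\mathbf j_S)2^{-\beta|\mathbf j_{S^c}|}$.
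- A retained tuple with one noise factor contributes $\lesssim r_12^{-|\mathbf j|/2}$ in $L^2$. This follows from the second part of Lemma 1, since the $C^{1/2}$ norm is submultiplicative up to a constant.

Sum over $\mathbf j$ and over the at most $2^K$ sets $S$. Lemma 2 gives
$$\sup_{z\in\mathcal C}\|\hat T_l(z)-T_l(z)\|_{L^2}\lesssim\sum_{q=1}^lr_q.$$
Together with (11), this shows that $\|\check m-m(\Phi^\circ)\|_{L^2}\lesssim\max_qr_q$, conditionally on block $0$ and uniformly on $\mathcal A$.

Given block $0$, the variable $\check m-m(\Phi^\circ)$ is a Gaussian polynomial of degree at most $2K$. By hypercontractivity, the same bound holds in $L^4$. Projection onto a disc containing $m(\Phi^\circ)$ does not increase the error. On $\mathcal A^c$ the error of $\hat m$ is bounded, and $\mathbb P^\circ(\mathcal A^c)^{1/4}\lesssim N^{-1}\le r_1$. Inequality (9) completes the proof. ∎

## VI. The Matching Lower Bound

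We use the usual testing argument. Suppose that $m$ is constant under each of two priors on $\mathcal S_p$, and that its two values differ by at least $2\delta$. If the two mixture laws of the data are within total variation distance $1/2$, every estimator errs by at least $\delta$ with probability at least $1/4$ under one of the priors. Hence $\mathcal R\ge\delta/2$.

For the first order, compare $\Phi=I$ with $\Phi=(1+\varepsilon\cos\langle k,\theta\rangle)I$, where $\varepsilon=c(pN)^{-1/2}$. For small $c$, both belong to $\mathcal S_p$, their coefficients differ by at least $\varepsilon/4$, and (4) bounds the total variation distance by $1/2$. Thus
$$\mathcal R(N,p)\gtrsim r_1.\tag{15}$$
The higher orders come from the following result. Its constants, including those in its proof, may also depend on $q$ and $A$.

**Proposition 1.** *Fix an integer $q\ge2$ and $A>0$. There is $c_0>0$ with the following property for all large $N$. Suppose that $2q\le p\le N^A$, that $M\le N^{1/2}$ is the $d$-th power of a positive integer, and that $\varepsilon>0$ and $x=N\varepsilon^2/(Mp)$ satisfy*
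$$\varepsilon\le c_0M^{-\sigma},\qquad Mx\le c_0,\qquad p^2Mx^q\le c_0.\tag{16}$$
*Then $\mathcal R(N,p)\gtrsim\varepsilon^q$.*

The proof occupies the next three subsections. We connect the two priors by a chain in which each step changes only $q$ eigenvalues at each frequency. This avoids comparing either prior directly with white noise.

### A. The priors and their coefficients

Define $\xi,\xi'\in[-1,1]^q$ by
$$\xi_h=\cos\frac{2h\pi}q,\qquad\xi_h'=\cos\frac{(2h+1)\pi}q,\qquad h=1,\dots,q.$$
Writing the cosines as exponentials shows that
$$\sum_h\xi_h^l=\sum_h(\xi_h')^l\quad(l<q),\qquad\sum_h\xi_h^q-\sum_h(\xi_h')^q=q2^{2-q}.\tag{17}$$
Let $g=\lfloor p/(2q)\rfloor$. For $0\le i\le g$, let $\Xi_i$ be the $p\times p$ diagonal matrix whose diagonal consists of $i$ copies of $\xi'$, then $g-i$ copies of $\xi$, and then zeros.

Choose $\omega\in(0,\pi/2)$ so small that $\cos\langle k,\theta\rangle\ge1/2$ on $\Omega=[\omega,2\omega]^d$. Divide $\Omega$ into $M$ equal cubes, called cells. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\phi_b$ be its copy fitted to cell $b$ by translation and dilation. The prior $\pi_i$ is the law of
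$$\Phi(\theta)=I+\varepsilon\sum_{b=1}^M\phi_b(\theta)\,U_b\Xi_iU_b^*,\tag{18}$$
where the $U_b$ are independent Haar unitary matrices. In the real case we also add the conjugate perturbation on $-\Omega$, which is disjoint from $\Omega$.

The bumps have disjoint supports, so $\|\Phi-I\|_{C^\beta}\lesssim\varepsilon M^\sigma$. For small $c_0$, all these priors are therefore supported on $\mathcal S_p$.

The eigenvalues of (18) do not depend on the $U_b$, so $m$ is constant under each prior. By (17) and Taylor's formula,
$$\sum_h\big[s_\alpha(1+t\xi_h)-s_\alpha(1+t\xi_h')\big]=t^q\Big(\frac{2^{2-q}s_\alpha^{(q)}(1)}{(q-1)!}+O(t)\Big).$$
Here $s_\alpha^{(q)}(1)=(\alpha-1)\cdots(\alpha-q+1)\neq0$. Also $g/p\ge1/(4q)$, and $\sum_b\int\phi_b^q\,d\mu$ is a positive constant independent of $M$. Taking $t=\varepsilon\phi_b(\theta)$ and integrating against $\cos\langle k,\theta\rangle$, we find that the values of $m$ under $\pi_0$ and $\pi_g$ differ by $\gtrsim\varepsilon^q$.

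### B. Reduction to independent spectral components

For $\Phi$ as in (18), consider the Gaussian field of period $2L$ in each direction whose normalized spectral components $Y_\theta$ have covariance $\Phi(\theta)$. Here $\theta$ ranges over the grid of spacing $\pi/L$. The components are independent, apart from the relation $Y_{-\theta}=\overline{Y_\theta}$ in the real case. The covariances of this field are $\sum_{v\in\mathbb Z^d}C_{u+2Lv}$. On the observation cube, its covariance matrix therefore differs from $T(\Phi)$ by at most $\sum_{|u|_\infty>L}\|C_u\|$ in operator norm.

Integration by parts gives $\|C_u\|=O\big((M^{1/d}/|u|_\infty)^n\big)$ for every fixed $n$, uniformly in the $U_b$. Since $M^{1/d}\le L^{1/2}$, the difference is smaller than any fixed negative power of $N$. By (4) and $p\le N^A$, the two laws of the data are at total variation distance $o(1)$, again uniformly.

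The periodic field is a function of its spectral components. Those with $\theta\in\Omega$ are independent and circular in both the real and the complex case. The others are either their conjugates or are independent of them, with a law that does not depend on $\Phi$.

Let $Q_i$ be the mixture law of $(Y_\theta)_{\theta\in\Omega}$ under $\pi_i$. It remains to prove that $\operatorname{TV}(Q_0,Q_g)\le1/4$.

### C. Changing one group of eigenvalues

**Lemma 3.** *If $c_0$ is small enough, then $\operatorname{TV}(Q_{i-1},Q_i)\lesssim(Mx^q)^{1/2}$ for $1\le i\le g$, with an implied constant independent of $c_0$.*

*Proof.* The matrices $\Xi_{i-1}$ and $\Xi_i$ differ only in their $i$-th group of $q$ entries. In every cell, condition on the $(g-1)q$ columns of $U_b$ that belong to the other groups. By convexity, it suffices to bound the conditional total variation distance.

The projections of the $Y_\theta$ on these columns have the same law under both priors. They are independent of the projections on the orthogonal complement, which has dimension $P=p-(g-1)q\ge p/2$. In an orthonormal basis of that complement, the latter projections have covariance
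$$I_P+\varepsilon\phi_b(\theta)\,X_b\operatorname{diag}(\zeta)X_b^*.$$
Here $\zeta$ is $\xi$ or $\xi'$, and the $X_b$ are independent and uniform among $P\times q$ matrices with orthonormal columns.

Let $\Lambda_\zeta$ be the density of this mixture, over all cells, relative to standard circular Gaussian vectors. By (3), $\mathbb E_0[\Lambda_\zeta\Lambda_{\zeta'}]=\prod_b\kappa_b(\zeta,\zeta')$, where
$$\kappa_b(\zeta,\zeta')=\mathbb E\prod_{\theta\text{ in cell }b}\det\!\big(I_q-\varepsilon^2\phi_b(\theta)^2\operatorname{diag}(\zeta)V\operatorname{diag}(\zeta')V^*\big)^{-1}\tag{19}$$
and $V=X^*X'$ for independent copies $X,X'$ of $X_b$.

We have $\|V\|\le1$. Each $|V_{hh'}|^2$ has the $\mathrm{Beta}(1,P-1)$ law, whose $l$-th moment is at most $l!/P^l$. Hence $\mathbb E\exp(P|V_{hh'}|^2/2)\le2$, and Jensen's inequality gives
$$\mathbb E\exp\big(P\|V\|^2/(2q^2)\big)\le2.\tag{20}$$

A cell contains $O(N/M)$ grid points. So for an integer $n\asymp N/M$, the product in (19) consists of at most $n$ factors $(1-\varepsilon^2\lambda)^{-1}$ with $|\lambda|\le\|V\|^2$. Its power series in $\varepsilon^2$ is dominated termwise by that of $(1-w)^{-n}$, where $w=\varepsilon^2\|V\|^2\le1/2$. For $1\le l\le q$, Taylor's formula bounds the sum of the terms of order at least $l$ by
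$$\binom{n+l-1}{l}w^l(1-w)^{-n-l}\lesssim(nw)^le^{Cnw}.$$
Since $nw\lesssim xP\|V\|^2$ and $x\le c_0$, inequality (20) shows that the expectation of this bound is $\lesssim x^l$ when $c_0$ is small. The case $l=1$ gives $0<\kappa_b\le1+Cx$.

The coefficient of $\varepsilon^{2l}$ in (19) is a homogeneous polynomial of degree $l$ in $\zeta$, and also in $\zeta'$. It is symmetric in each, because the law of $V$ is invariant under permutations of rows and of columns. A symmetric polynomial of degree $l$ is a polynomial in the first $l$ power sums. By (17), the coefficients with $l<q$ are therefore the same for all $\zeta,\zeta'\in\{\xi,\xi'\}$. The tail bound with $l=q$ now gives
$$|\kappa_b(\zeta,\zeta')-\kappa_b(\xi,\xi)|\lesssim x^q.$$
Telescoping the products over the $M$ cells and using $Mx\le c_0$, we obtain
$$\mathbb E_0(\Lambda_\xi-\Lambda_{\xi'})^2\lesssim Mx^q(1+Cx)^M\lesssim Mx^q.$$
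The total variation distance is at most the square root of the left side. ∎

By the triangle inequality and (16),
$$\operatorname{TV}(Q_0,Q_g)\lesssim p\,(Mx^q)^{1/2}\le c_0^{1/2}.$$
For small $c_0$ the distance is at most $1/4$, which proves Proposition 1. ∎

### D. Choice of the parameters

*Proof of the lower bound in Theorem 1.* Let $q$ maximize $r_q$. By (15) we may assume $q\ge2$, and only finitely many $q$ can occur. By Section IV, $p\ge N^{\gamma_1}\ge N^{3/5}$. Since $r_q\ge r_2$, identity (7) gives
$$1\le M_q^q\le M_2^2\le N^{4/5}\le p^2.$$
Take $M=\lfloor M_q^{1/d}\rfloor^d$, so that $2^{-d}M_q\le M\le M_q\le N^{2/5}$. Take $\varepsilon=c_1M_q^{-\sigma}$. The definition of $M_q$ yields
$$(Mx)^q=c_1^{2q}\,\frac{M_q^{q-1}}{p^2}\le c_1^{2q},\qquad p^2Mx^q=c_1^{2q}\Big(\frac{M_q}M\Big)^{q-1}.$$
Thus (16) holds for a small constant $c_1$. Proposition 1 gives $\mathcal R\gtrsim M_q^{-q\sigma}=r_q$. ∎

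*Proof of Theorem 2.* Fix an integer $q>2\gamma/(\gamma-1)$. Apply Proposition 1 with $A=\gamma$, $M=1$ and $\varepsilon=c_0$. Both $x$ and $p^2x^q$ tend to zero, so (16) holds for large $N$. ∎

*Remark 2.* The transitions are due to the nonlinearity of $s_\alpha$. Suppose that $\alpha$ were a positive integer. The terms with $l>\alpha$ in (11) would integrate to zero and could be omitted from the estimator, while $s_\alpha^{(q)}(1)\neq0$ for $q\le\alpha$. The same proof then gives the rate $\max_{q\le\alpha}r_q$. For $\alpha=1$, which corresponds to the trace of a covariance, there is no transition.

## VII. Application to the Entropy Rate

The quantity $H(\Phi)=\int\log\det\Phi\,d\mu$ is the entropy rate of the field up to a known affine transformation. For $d=1$ it is also the log-determinant of the one-step prediction error covariance [20].

**Corollary 1.** *Let Assumption 1 hold, and let $N\to\infty$ with $p=p(N)\le N^{\gamma_*}$ for some $\gamma_*<1$. The minimax root-mean-square error for $H(\Phi)$ over $\mathcal S_p$*

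1. *is of order $\sqrt{p/N}$ if and only if $p=O(N^{(4\sigma-1)/(4\sigma+1)})$;*
2. *tends to zero if and only if $p=o(N^{4\sigma/(4\sigma+1)})$.*

*Proof.* We have $H=p\,m$ with $\alpha=0$ and $k=0$, so the error is of order $p\max_qr_q$. It is at least a constant times $pr_2=pN^{-4\sigma/(4\sigma+1)}$, which gives necessity in both statements. Under either growth condition, $p\le N^{\gamma_2}$ eventually, because $\gamma_2=1-\frac2{3(4\sigma+1)}$. The error is then of order $\max\{\sqrt{p/N},\,pr_2\}$, which gives sufficiency. ∎

For independent observations the error is of order $\sqrt{p/N}$ throughout this range of $p$ [8]. For a time series known only to have a well-conditioned Lipschitz spectrum, that rate is lost beyond $N^{3/5}$ channels, and consistency is lost at $N^{4/5}$ channels.

## VIII. Conclusions

We have determined the minimax rate for the channel-averaged classical and generalized cepstral coefficients of a stationary Gaussian field. The result assumes a well-conditioned spectrum of smoothness $\beta\ge d$ and at most $N^{\gamma_*}$ channels, with $\gamma_*<1$. The rate passes through infinitely many regimes, one for each order in the expansion of the generalized logarithm. It is attained by truncated sums of products of correlograms computed on separate parts of the record.

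The estimator uses the values of $a$, $\beta$ and $\gamma_*$. Adaptation to unknown smoothness, rougher spectra, non-Gaussian data and the boundary regime $p=N^{1+o(1)}$ are not covered here.

## References

[1] B. Zhu and M. Zorzi, "On the statistical consistency of a generalized cepstral estimator," arXiv:2301.06784, 2023.

[2] K. Tokuda, T. Kobayashi, and S. Imai, "Generalized cepstral analysis of speech: Unified approach to LPC and cepstral method," in *Proc. First Int. Conf. Spoken Language Processing*, 1990.

[3] C. I. Byrnes, P. Enqvist, and A. Lindquist, "Cepstral coefficients, covariance lags, and pole-zero models for finite data strings," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] B. Zhu and M. Zorzi, "A well-posed multidimensional rational covariance and generalized cepstral extension problem," *SIAM J. Control Optim.*, 2023, arXiv:2110.06425.

[5] B. Zhu and M. Zorzi, "On the spectral estimation of VARMA processes," arXiv:2611.13973, 2026.

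[6] R. Z. Has'minskii and I. A. Ibragimov, "Asymptotically efficient nonparametric estimation of functionals of a spectral density function," *Probab. Theory Related Fields*, vol. 73, 1986.

[7] P. Loubaton and A. Rosuel, "Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series," *Electron. J. Stat.*, vol. 15, 2021.

[8] T. T. Cai, T. Liang, and H. H. Zhou, "Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions," *J. Multivariate Anal.*, vol. 137, 2015.

[9] V. Koltchinskii, "Estimation of trace functionals and spectral measures of covariance operators in Gaussian models," arXiv:2402.11321, 2024.

[10] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā Ser. A*, vol. 50, 1988.

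[11] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[12] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

[13] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[14] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[16] A. Onatski, M. J. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," *Ann. Statist.*, vol. 42, 2014.

[17] H.-J. Schmeisser and H. Triebel, *Topics in Fourier Analysis and Function Spaces*. Wiley, 1987.

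[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[20] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.
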